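\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem*{LZ}{Li--Zheng theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ker}{\operatorname{Ker}}

\begin{document}

\noindent{\Large\bf On the Li--Zheng theorem for random vectors: a criterion for two common components and undecidability for three}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Let $\xi_0,\dots,\xi_{n+1}$ be independent random vectors in $\R^d$ with nonvanishing characteristic functions, where $\xi_1,\dots,\xi_n$ are identically distributed. Let $L_1=\xi_0+a_1\xi_1+\dots+a_n\xi_n$ and $L_2=b_1\xi_1+\dots+b_n\xi_n+\xi_{n+1}$, where $a_j$, $b_j$ are nonsingular matrices. For $d=1$ and $n=2$, the Li--Zheng theorem gives conditions on the coefficients under which the law of $(L_1,L_2)$ determines the laws of all $\xi_j$ up to shift. We find necessary and sufficient conditions for $n=2$ and every $d$. For rational matrices they can be checked by an algorithm. Our main result is that for each $n\ge3$ and each sufficiently large fixed $d$ the same question is algorithmically undecidable for integer matrices. It remains undecidable if only distributions with smooth positive densities and a finite exponential moment are admitted. The proof encodes systems of linear functional equations, and through them Diophantine equations, in the coefficients of the two forms.

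\section{Introduction}

I.~Kotlarski \cite{K} showed that the laws of three independent real-valued random variables whose characteristic functions have no zeros can be recovered, up to shift, from the joint law of two of their differences. C.R.~Rao \cite{R} replaced the differences by general linear forms. He also treated three random vectors, with matrix coefficients satisfying certain nondegeneracy conditions. G.~Feldman \cite{F1} extended this result to locally compact Abelian groups. Models with more variables have been studied under moment assumptions, by means of rank conditions on the coefficients, by Sz\'ekely and Rao \cite{SR} and by Bonhomme and Robin \cite{BR}.

With four variables, two forms in general leave a Gaussian component undetermined. S.~Li and X.~Zheng \cite{LZ} found that this ambiguity can disappear when two of the variables are known to have the same law.

\begin{LZ}
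Consider the forms $L_1=\xi_0+a_1\xi_1+a_2\xi_2$ and $L_2=b_1\xi_1+b_2\xi_2+\xi_3$ in independent real-valued random variables whose characteristic functions have no zeros, where $\xi_1$ and $\xi_2$ have the same law. If the coefficients are nonzero, $a_1b_1+a_2b_2\ne0$, and $(a_1,b_1)\ne(-a_2,-b_2)$, then the law of $(L_1,L_2)$ determines the law of each $\xi_j$ up to shift.
\end{LZ}

Li and Zheng assumed finite second moments. Feldman \cite{F2} removed this assumption and obtained versions of the theorem over several other fields. He then asked which conditions guarantee such a conclusion when the variables take values in a locally compact Abelian group and the coefficients are its endomorphisms.

We study this question for the group $\R^d$ and its automorphisms, with an arbitrary number of identically distributed variables. Let $a_j$, $b_j$, $j=1,\dots,n$, be nonsingular real $d\times d$ matrices, and put
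\begin{equation}\label{forms}
L_1=\xi_0+\sum_{j=1}^n a_j\xi_j,\qquad L_2=\sum_{j=1}^n b_j\xi_j+\xi_{n+1}.
\end{equation}
We always assume that $\xi_0,\dots,\xi_{n+1}$ are independent random vectors in $\R^d$ with nonvanishing characteristic functions, and that the \emph{common components} $\xi_1,\dots,\xi_n$ are identically distributed. We call the coefficients \emph{determining} if, whenever two such collections $(\xi_j)$ and $(\eta_j)$ give the same law of $(L_1,L_2)$, the law of each $\eta_j$ is a shift of the law of $\xi_j$. If this holds whenever the laws of all $\xi_j$ and $\eta_j$ belong to a class $\mathcal P$, we call the coefficients \emph{determining in $\mathcal P$}. We write $\mathcal E$ for the class of distributions $\mu$ that have a positive $C^\infty$ density and a nonvanishing characteristic function, and satisfy $\int e^{\varepsilon|x|}d\mu(x)<\infty$ for some $\varepsilon>0$.

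The assumption of identical distribution is essential for $n\ge2$. Indeed, the system $\sum_j a_jS_jb_j^\top=0$ for symmetric matrices $S_j$ has more unknowns than equations, so without this assumption there are Gaussian counterexamples for all coefficients.

The results are arranged as follows. In Section 2 we describe all determining coefficients for $n=2$ (Theorem \ref{two}). This answers Feldman's question for $\R^d$ and nonsingular coefficients, in the setting of the Li--Zheng theorem. For rational matrices the answer is effective. In Section 3 we show that, as soon as $n\ge3$, the forms (\ref{forms}) can encode any finite system of homogeneous linear functional equations with integer coefficients and surjective rational linear substitutions (Theorem \ref{univ}). In Section 4 we deduce the main result (Theorem \ref{main}): \emph{for each $n\ge3$ and each sufficiently large $d$, no algorithm decides whether given nonsingular integer matrices are determining, or whether they are determining in $\mathcal E$.} Thus two is the largest number of common components for which an effective criterion valid in all dimensions exists. We do not estimate the dimension in which undecidability begins.

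The last step of the proof uses the known idea of turning a Diophantine equation into a linear partial differential equation; see Adler \cite{A}, Denef and Lipshitz \cite{DL}, and Abramov and Petkov\v{s}ek \cite{AP}. Our task is to express such an equation by two linear forms with a fixed number of common components, although nothing beyond continuity is known about the smoothness of the characteristic functions.

\section{Random vectors with two common components}

Functions are complex-valued unless otherwise stated. ``Linear'' means homogeneous and linear over $\R$, and ``smooth'' means of class $C^\infty$. A function $\psi$ is \emph{Hermitian} if $\psi(-y)=\overline{\psi(y)}$. Put
$$
\Delta_h\psi(y)=\psi(y+h)-\psi(y),\qquad \delta\psi(u,v)=\psi(u+v)-\psi(u)-\psi(v).
$$
We use the classical finite difference method (see \cite{KLR}), which rests on Fr\'echet's theorem: a continuous function on a finite-dimensional real space with $\Delta_{h_0}\cdots\Delta_{h_k}\psi=0$ for all $h_0,\dots,h_k$ is a polynomial of degree at most $k$.

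The first lemma supplies all our counterexamples. The idea of making a function nonnegative by convolving it with a widely spread density goes back to Ruzsa and Sz\'ekely \cite{RS}.

\begin{lemma}\label{ratio}
Let $\psi$ be a smooth Hermitian function on $\R^d$ with $\psi(0)=0$. There are distributions $\mu$ and $\nu$ with smooth positive densities, finite second moments, and nonvanishing characteristic functions such that $\hat\nu=\hat\mu e^\psi$. If $\psi$ is a polynomial, they can be chosen in $\mathcal E$.
\end{lemma}

\begin{proof}
Take smooth, even, nonnegative, compactly supported functions $h_1,h_2,\dots$ with no common zero. If $\varepsilon_k>0$ decrease fast enough, the series $h=\sum\varepsilon_kh_k$ and $\sum\varepsilon_kh_ke^\psi$ converge in the Schwartz space. Normalize $h$ so that $h(0)=1$. Then $h>0$, and $h$ and $he^\psi$ are the Fourier transforms of real Schwartz functions $g_0$ and $g_1$ with integral $1$. Let $p(x)=C(1+|x|^2)^{-d-2}$, normalized to be a probability density. It is a mixture of centered Gaussian densities, so $\hat p>0$.

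If $\psi$ is a polynomial, take instead $h(y)=\exp(-\sum_i y_i^{2k})$ with $2k>\max(1,\deg\psi)$, and $p(x)=2^{-d}\exp(-\sum_i|x_i|)$. Again $\hat p>0$. Shifting the contour in the inversion formula shows that $g_0$ and $g_1$ now decrease faster than any exponential.

Put $\omega(t)=\sup_x|p(x-t)/p(x)-1|$. Since $\ln p$ is Lipschitz, $\omega(t)\to0$ as $t\to0$. Moreover, $\omega$ grows at most polynomially in the first case and at most exponentially in the second. For $p_R(x)=R^{-d}p(x/R)$, dominated convergence gives
$$
\sup_x\left|\frac{(p_R*g_i)(x)}{p_R(x)}-1\right|\le\int|g_i(t)|\,\omega(t/R)\,dt\longrightarrow0,\qquad R\to\infty .
$$
For large $R$ we therefore have $p_R/2\le p_R*g_i\le2p_R$, $i=0,1$. The densities $p_R*g_0$ and $p_R*g_1$ define the required distributions.
\end{proof}

The next lemma holds for every $n$. It reduces the problem to the equation
\begin{equation}\label{basic}
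\sum_{j=1}^n\delta\psi(a_j^\top u,b_j^\top v)=0,\qquad u,v\in\R^d .
\end{equation}
Every solution of (\ref{basic}) vanishes at the origin.

\begin{lemma}\label{red}
If all continuous solutions of \eqref{basic} are linear, the coefficients are determining. If \eqref{basic} has a smooth Hermitian solution that is not linear, they are not determining. If this solution is a polynomial, they are not determining even in $\mathcal E$.
\end{lemma}

\begin{proof}
Let $\mu_j$ and $\nu_j$ be the laws of $\xi_j$ and $\eta_j$. Let $\psi_j$ be the continuous logarithm of $\hat\nu_j/\hat\mu_j$ with $\psi_j(0)=0$. These functions are Hermitian, and $\psi_1=\dots=\psi_n=:\psi$. By independence, the two collections give the same law of $(L_1,L_2)$ if and only if
$$
\psi_0(u)+\sum_{j=1}^n\psi(a_j^\top u+b_j^\top v)+\psi_{n+1}(v)=0,\qquad u,v\in\R^d .
$$
This is equivalent to (\ref{basic}) together with
\begin{equation}\label{ends}
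\psi_0(u)=-\sum_{j=1}^n\psi(a_j^\top u),\qquad \psi_{n+1}(v)=-\sum_{j=1}^n\psi(b_j^\top v).
\end{equation}
If $\psi$ is linear, then every $\psi_j$ is linear and Hermitian. Hence $\psi_j(y)=i\langle x_j,y\rangle$ with $x_j\in\R^d$, and $\nu_j$ is a shift of $\mu_j$. Conversely, given a smooth Hermitian solution $\psi$ that is not linear, define $\psi_0$ and $\psi_{n+1}$ by (\ref{ends}) and apply Lemma \ref{ratio} to each of the three functions.
\end{proof}

For $n=2$ we also need to solve an equation in one variable.

\begin{lemma}\label{dyn}
Let $\tau$ be an invertible operator on a finite-dimensional real space. Consider the following conditions:
\begin{itemize}
\item[\rm(i)] at least one of the sequences $(\tau^k)_{k\ge0}$, $(\tau^{-k})_{k\ge0}$ is bounded;
\item[\rm(ii)] $-1$ is not a product of eigenvalues of $\tau$ of modulus $1$, repetitions being allowed.
\end{itemize}
If both hold, the only continuous solution of $\chi\circ\tau=-\chi$ is zero. Otherwise this equation has a smooth Hermitian solution that is not linear.
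\end{lemma}

\begin{proof}
1. Let (i) and (ii) hold. Replacing $\tau$ by $\tau^{-1}$ if necessary, assume that $(\tau^k)_{k\ge0}$ is bounded. The space is then a direct sum of invariant subspaces $Y_0$ and $Y_1$ such that $\tau^k\to0$ on $Y_0$, while on $Y_1$ the operator $\tau$ is diagonalizable over $\mathbb C$ with eigenvalues $\lambda_1,\dots,\lambda_s$ of modulus $1$. This set of eigenvalues is closed under inversion.

The limit points of the sequence $(\lambda_1^k,\dots,\lambda_s^k,(-1)^k)$, $k\to\infty$, form the closed subgroup of the torus generated by $(\lambda_1,\dots,\lambda_s,-1)$. By (ii), a relation $\lambda_1^{m_1}\cdots\lambda_s^{m_s}(-1)^{m_0}=1$ with integer exponents forces $m_0$ to be even. So every character that is trivial on this subgroup is trivial at $(1,\dots,1,-1)$, and this point lies in the subgroup. Hence, along a sequence of odd $k\to\infty$, the operators $\tau^k$ converge to the projection $P$ onto $Y_1$ along $Y_0$. A continuous solution therefore satisfies $\chi(y)=-\chi(Py)$. Replacing $y$ by $Py$ gives $\chi(Py)=0$, so $\chi=0$.

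2. Suppose that (ii) fails, say $\lambda_1\cdots\lambda_s=-1$. Take nonzero complex-valued linear forms $l_j$ with $l_j\circ\tau=\lambda_jl_j$. Their product is a nonzero smooth solution.

Suppose that (i) fails. By the Jordan form, one of the following two cases occurs. In the first case there are nonzero linear forms with $l_j\circ\tau=\lambda_jl_j$ and $|\lambda_1|>1>|\lambda_2|$. Choose $\kappa>0$ with $|\lambda_1||\lambda_2|^\kappa=1$, and put
$$
J=|l_1||l_2|^\kappa,\qquad t=\ln|l_1|/\ln|\lambda_1| .
$$
In the second case there are linear forms $l_1\ne0$ and $l_2$ with $l_1\circ\tau=\lambda l_1$ and $l_2\circ\tau=\lambda(l_2+l_1)$, where $|\lambda|=1$. Put
$$
J=|l_1|,\qquad t=\operatorname{Re}(l_2/l_1).
$$
In both cases $J$ is continuous, takes all positive values, and satisfies $J\circ\tau=J$. On the set $\{J>0\}$ the functions $J$ and $t$ are smooth, and $t\circ\tau=t+1$. Let $\beta\ne0$ be a smooth function with compact support in $(0,\infty)$. Then $\beta(J)e^{i\pi t}$, extended by zero, is a nonzero smooth solution.

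Taking the real or imaginary part of a solution, and then its even or odd part, we obtain a nonzero real smooth solution $\chi$ that is even or odd. If $\chi$ is even, it has the required properties. If $\chi$ is odd, $i\chi^3$ has them.
\end{proof}

\begin{theorem}\label{two}
Let $n=2$, and let $a_1,a_2,b_1,b_2$ be nonsingular real $d\times d$ matrices. Put $a=a_1^{-1}a_2$ and $b=b_1^{-1}b_2$. Let
$$
E=\bigcap_{k=0}^{d-1}\Ker\big((a-b)a^k\big)
$$
be the largest $a$-invariant subspace on which $a$ and $b$ coincide, and let $T$ be the restriction of $a$ to $E$. The coefficients are determining if and only if the following conditions hold:
\begin{itemize}
\item[\rm(I)] the only real symmetric matrix $S$ with $a_1Sb_1^\top+a_2Sb_2^\top=0$ is $S=0$;
\item[\rm(II)] at least one of the sequences $(T^k)_{k\ge0}$, $(T^{-k})_{k\ge0}$ is bounded;
\item[\rm(III)] $-1$ is not a product of eigenvalues of $T$ of modulus $1$, repetitions being allowed.
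\end{itemize}
If $E=\{0\}$, conditions {\rm(II)} and {\rm(III)} hold trivially.
\end{theorem}

\begin{proof}
1. Put $A=a^\top$ and $B=b^\top$. After a change of variables, (\ref{basic}) becomes
\begin{equation}\label{b2}
\delta\psi(u,v)+\delta\psi(Au,Bv)=0 .
\end{equation}
Let $N=E^\perp=\sum_{k\ge0}A^k(A-B)\R^d$, and let $\pi:\R^d\to\R^d/N$ be the quotient map. The matrices $A$ and $B$ induce the same operator $\tau$ on $\R^d/N$, namely the adjoint of $T$. Conditions (II) and (III) are conditions (i) and (ii) of Lemma \ref{dyn} for $\tau$.

If (I) fails for some $S\ne0$, then $\psi(y)=\langle Sy,y\rangle$ solves (\ref{basic}). If (II) or (III) fails, take $\chi$ from Lemma \ref{dyn}. Then $\psi=\chi\circ\pi$ solves (\ref{b2}). By Lemma \ref{red}, all three conditions are necessary.

2. Let the conditions hold, and let $\psi$ be a continuous solution of (\ref{b2}). Taking differences in $u$ and in $v$, we obtain
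\begin{equation}\label{dd}
(\Delta_h\Delta_k\psi)(u+v)=-(\Delta_{Ah}\Delta_{Bk}\psi)(Au+Bv).
\end{equation}
Let $H$ be the group of common periods of the functions $\Delta_h\Delta_k\psi$, $h,k\in\R^d$. The left side of (\ref{dd}) does not change when $(u,v)$ is replaced by $(u+y,v-y)$. Since $A$ and $B$ are nonsingular, it follows that $(A-B)y\in H$ for all $y$. Replacing $u$ by $u+g$ with $g\in H$ shows in the same way that $Ag\in H$. Hence $N\subset H$.

For $g\in N$ the function $\Delta_g\psi$ is therefore affine, so $\delta\psi(y,g)$ is linear in $y$. The identity
$$
\delta\psi(y,g+g')+\delta\psi(g,g')=\delta\psi(y+g,g')+\delta\psi(y,g)
$$
then shows that $\delta\psi$ is bilinear on $\R^d\times N$. Also, the restriction of $\psi$ to $N$ is a polynomial of degree at most $2$. Writing $\psi(y+g)=\psi(y)+\psi(g)+\delta\psi(y,g)$ for $y\in E$ and $g\in N$, we get
$$
\psi=\chi\circ\pi+q,
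$$
where $\chi$ is continuous, $q$ is a polynomial of degree at most $2$, and both vanish at the origin.

3. Put $\theta=\chi+\chi\circ\tau$. By (\ref{b2}),
$$
\delta\theta(\pi u,\pi v)=-\delta q(u,v)-\delta q(Au,Bv).
$$
The right side is bilinear, so $\theta$ is a polynomial of degree at most $2$. By Lemma \ref{dyn}, the map $f\mapsto f+f\circ\tau$ is injective on continuous functions. In particular, it is a bijection of the finite-dimensional space of polynomials of degree at most $2$. Consequently $\chi$ belongs to this space.

Thus $\psi$ is the sum of a linear function and a form $\langle Sy,y\rangle$ with a complex symmetric matrix $S$. Equation (\ref{basic}) gives $a_1Sb_1^\top+a_2Sb_2^\top=0$. Applying (I) to the real and imaginary parts of $S$, we find $S=0$. Lemma \ref{red} completes the proof.
\end{proof}

\begin{corollary}\label{dec}
For $n=2$ there is an algorithm that decides, given $d$ and nonsingular rational $d\times d$ matrices $a_j$, $b_j$, whether they are determining.
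\end{corollary}

\begin{proof}
Condition (I), the space $E$, and the operator $T$ are handled by linear algebra over $\mathbb Q$. Condition (II) is read off from the Jordan form of $T$. For nonzero algebraic numbers $\lambda_1,\dots,\lambda_s$, a basis of the lattice of integer vectors $(m_0,\dots,m_s)$ with $(-1)^{m_0}\lambda_1^{m_1}\cdots\lambda_s^{m_s}=1$ can be computed \cite{Mas,Ge}. Apply this to the eigenvalues of $T$ of modulus $1$. Condition (III) holds exactly when $m_0$ is even for every basis vector.
\end{proof}

\begin{remark}
For $d=1$, condition (II) always holds, while (I) and (III) are the two conditions of Li and Zheng. New effects occur for $d=2$. Let $a_1=b_1=I$ and $a_2=b_2=T$. If $T$ is the rotation through an angle $\vartheta$, the coefficients are determining if and only if $e^{i\vartheta}$ is not a root of unity of even order. If $T=\operatorname{diag}(2,1/2)$, the Li--Zheng theorem applies to each coordinate. Nevertheless the coefficients are not determining, because (II) fails.
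\end{remark}

\section{Random vectors with three or more common components}

By a \emph{system} we mean a finite set of equations in finitely many unknown functions, each defined on its own space $\R^m$, where every equation has the form
\begin{equation}\label{sys}
\varepsilon_1\varphi_1(T_1z)+\dots+\varepsilon_k\varphi_k(T_kz)=0,\qquad z\in\R^l .
\end{equation}
Here $k$ and $l$ depend on the equation, $\varepsilon_i=\pm1$, the unknowns $\varphi_i$ need not be distinct, and $T_i$ is a \emph{surjective} linear map with a rational matrix from $\R^l$ onto the domain of $\varphi_i$. Integer coefficients are obtained by repeating terms. A \emph{solution} is a family of continuous functions satisfying all the equations. The \emph{shape} of a system consists of all its data except the entries of the matrices $T_i$.

\begin{theorem}\label{univ}
Let $n\ge3$. For every system there is a number $d_0$, depending only on $n$ and the shape of the system, such that for each $d\ge d_0$ one can compute nonsingular integer $d\times d$ matrices $a_j$, $b_j$, $j=1,\dots,n$, with the following properties.
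\begin{enumerate}
\item If the system has only the zero solution, then all continuous solutions of \eqref{basic} are linear. Hence the coefficients are determining.
\item If the system has a nonzero smooth solution, then \eqref{basic} has a nonzero real even smooth solution. Hence the coefficients are not determining.
\item If the system has a nonzero polynomial solution, then \eqref{basic} has a nonzero real even polynomial solution. Hence the coefficients are not determining in $\mathcal E$.
\end{enumerate}
\end{theorem}

We first replace the system by one equation with $n$ terms and one unknown function. This function depends on many groups of variables, and the equation itself will force it to be a sum of functions of the separate groups.

\begin{lemma}\label{one}
Let $n\ge3$. From a system one can compute coordinate spaces $V$ and $W$, whose dimensions depend only on $n$ and the shape, and rational linear surjections $\alpha_1,\dots,\alpha_n:W\to V$ such that the operator $\Lambda\psi=\sum_{j=1}^n\psi\circ\alpha_j$ has the following properties.
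\begin{itemize}
\item[\rm(a)] Suppose that the system has only the zero solution and $\psi$ is continuous. If $\Lambda\psi$ is linear, then $\psi$ is linear. If $\Lambda\psi=0$, then $\psi=0$.
\item[\rm(b)] If the system has a nonzero smooth (respectively, polynomial) solution, then $\Lambda\psi=0$ for some nonzero real even smooth function (respectively, polynomial) $\psi$.
\end{itemize}
\end{lemma}

\begin{proof}
1. \emph{Preparation of the system.} Introducing partial sums as new unknowns, we may assume that each equation has at most three terms. Next, give every unknown an additional real argument $t$, replace each term $\varphi(Tz)$ by $\varphi(Tz,t)$, and add for every unknown the equation
\begin{equation}\label{even}
\varphi(y,t)-\varphi(-y,-t)=0 .
\end{equation}
If the old system has only the zero solution, so does the new one, as we see by fixing $t$. If the old system has a nonzero smooth or polynomial solution, it has a real one. The even parts $\varphi_+$ and the odd parts $\varphi_-$ of that solution are again solutions. The functions $t^2\varphi_+(y)+t\varphi_-(y)$ then form a nonzero real even solution of the new system, of the same kind, and they vanish at the origin.

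From now on we use the new system. It has the following property.

\smallskip
$(*)$ Suppose that it has only the zero solution. If a family of continuous functions makes the left side of every equation linear, then all these functions are linear.
\smallskip

\noindent Indeed, their odd parts are linear by (\ref{even}), and their even parts form a solution.

2. \emph{Construction of the maps.} We construct a finite set $\mathcal V$ of \emph{vertices}. A vertex $i$ carries a space $V_i$ and has $n$ \emph{slots} $(i,1),\dots,(i,n)$, where the slot $(i,j)$ has \emph{colour} $j$. The slots will be partitioned into \emph{edges}, and the slots of an edge will have distinct colours. An edge $e$ carries a space $W_e$ and, for each slot $(i,j)\in e$, a surjection $\alpha_{ij}:W_e\to V_i$. There are two kinds of edges, \emph{links} and \emph{equation edges}. A link has exactly two slots, and both its maps are identities.

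For the unknowns $\varphi$ choose pairwise distinct integers $\ell(\varphi)\ge2r(\varphi)+3$, where $r(\varphi)$ is the number of terms containing $\varphi$. All vertices associated with $\varphi$ carry the domain of $\varphi$ as their space. Number the terms of each equation consecutively from $1$. The construction has four steps.

\begin{itemize}
\item For each $\varphi$ take vertices $x_m=x_m(\varphi)$, $1\le m\le\ell(\varphi)$, and links $\{(x_m,2),(x_{m+1},1)\}$, $1\le m<\ell(\varphi)$.

\item For each term $\varepsilon\varphi(Tz)$ of each equation take a new vertex associated with $\varphi$. Call it $p_j$ if the term has number $j$ in its equation. Choose $m\ge2$ with $(-1)^{m+1}=\varepsilon$, using different vertices $x_m(\varphi)$ for different terms. Add the link $\{(x_m,3),(p_j,2)\}$ if $j=1$, and the link $\{(x_m,3),(p_j,1)\}$ if $j=2$ or $j=3$.

\item For each equation form an equation edge from the slots $(p_j,j)$ of its terms. Its space is the space of the variable $z$, and its maps are the maps $T$ of these terms.

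\item Take a second copy of everything constructed so far, with the colours shifted cyclically. Thus the copy of the slot $(i,j)$ is $(i^*,j+1)$, where $n+1$ means $1$. Finally, join each slot $(i,j)$ of the first copy that is still unused to $(i^*,j+1)$ by a link.
\end{itemize}

Every slot $(i,j)$ now lies in exactly one edge $e_j(i)$, and each map $e_j$ is injective. Put
$$
V=\bigoplus_iV_i,\qquad W=\bigoplus_eW_e,\qquad (\alpha_jw)_i=\alpha_{ij}w_{e_j(i)} .
$$
Since $e_j$ is injective, $\alpha_j$ is surjective. Let $\Gamma(\varphi)$ be the set of vertices associated with $\varphi$ in both copies. It is connected by links, because each of its two halves is connected by links and $(x_1,1)$ is linked to $(x_1^*,2)$.

Write $\sigma(i)=i'$ if the slots $(i,2)$ and $(i',1)$ lie in one edge. This is a partially defined injective map of $\mathcal V$, and we list all its arrows. The first copy gives $x_m\to x_{m+1}$ and $p_2\to p_1$. The links between the copies give only $x_1^*\to x_1$, since no other slots of colour $1$ were unused in the first copy. The second copy gives no arrows if $n>3$. If $n=3$, it gives $p_1^*\to p_3^*$, and $p_j^*\to x_m^*$ for $j=2,3$, where $m\ge2$. Thus the arrows form the paths
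\begin{equation}\label{path}
x_1^*(\varphi)\to x_1(\varphi)\to\dots\to x_{\ell(\varphi)}(\varphi)
\end{equation}
and some paths with at most two arrows. In particular,

\smallskip
$(**)$ if $\sigma^{\ell(\varphi)}$ is defined at a vertex other than $x_1^*(\varphi)$, then this vertex lies in $\Gamma(\varphi')$ for some $\varphi'$ with $\ell(\varphi')>\ell(\varphi)$.
\smallskip

3. \emph{Separation of the variables.} Every function $\psi$ on $V$ has a unique decomposition $\psi=\sum_{S\subset\mathcal V}\psi_S$ in which $\psi_S$ depends only on the components $y_i$, $i\in S$, and vanishes whenever one of them is zero. This is the usual anchored decomposition (see \cite{KSWW}), given by
$$
\psi_S(y)=\sum_{R\subset S}(-1)^{|S\setminus R|}\psi(y_R),
$$
where $y_R$ is obtained from $y$ by replacing the components outside $R$ by zero. Functions on $W$ decompose in the same way over sets $D$ of edges. The function $\psi_S\circ\alpha_j$ depends only on the components $w_e$, $e\in e_j(S)$, and vanishes whenever one of them is zero. By uniqueness,
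\begin{equation}\label{comp}
(\Lambda\psi)_D=\sum_{j:\ D\subset e_j(\mathcal V)}\psi_{e_j^{-1}(D)}\circ\alpha_j .
\end{equation}

Suppose that $\Lambda\psi$ is linear. Then $(\Lambda\psi)_D=0$ for $|D|\ne1$, and in particular $\psi(0)=0$. Call $S$ \emph{active} if $|S|\ge2$ and $\psi_S\ne0$. We claim that there are no active sets.

Let $S$ be active, let $i\in S$, and let $\{(i,j),(i',j')\}$ be a link. Take $D=e_j(S)$ in (\ref{comp}). The term with index $j$ is nonzero, because $\alpha_j$ is surjective. Hence there must be another nonzero term. The set $D$ contains our link, which has only the colours $j$ and $j'$, so this term has index $j'$. We conclude that there is an active set $S'$ with
$$
e_{j'}(S')=e_j(S),\qquad i'\in S' .
$$
In this sense active sets can be moved along links.

Assume that active sets exist. Among the unknowns $\varphi$ for which $\Gamma(\varphi)$ meets an active set, choose the one with the largest $\ell=\ell(\varphi)$. Moving along links in $\Gamma(\varphi)$, we find an active set $S_0$ containing $x_1^*(\varphi)$. All arrows of (\ref{path}) come from links. Moving along them, we obtain active sets $S_1,\dots,S_\ell$ with $e_1(S_{k+1})=e_2(S_k)$. This means that $\sigma$ is defined on all of $S_k$ and maps it onto $S_{k+1}$. So $\sigma^\ell$ is defined on all of $S_0$. Since $|S_0|\ge2$, statement $(**)$ contradicts the choice of $\varphi$. The claim is proved.

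4. \emph{Proof of {\rm(a)} and {\rm(b)}.} Let $\psi$ be continuous and $\Lambda\psi$ linear. By item 3, $\psi(y)=\sum_i\psi_i(y_i)$ with $\psi_i(0)=0$. By (\ref{comp}), for each edge $e$ the function
\begin{equation}\label{edge}
\sum_{(i,j)\in e}\psi_i\circ\alpha_{ij}
\end{equation}
is linear. Assign to each unknown $\varphi$ the function $-\psi_{x_1(\varphi)}$. The links show that, modulo linear functions,
\begin{equation}\label{values}
\psi_{x_m(\varphi)}=(-1)^m\varphi,\qquad \psi_p=\varepsilon\varphi,\qquad \psi_{i^*}=-\psi_i,
\end{equation}
where $p$ is the vertex of a term $\varepsilon\varphi(Tz)$. The equation edges now show that the left sides of all equations of the system are linear. If the system has only the zero solution, then by $(*)$ all the functions $\varphi$ are linear, and so is $\psi$. If moreover $\Lambda\psi=0$, then the sums (\ref{edge}) vanish and (\ref{values}) holds exactly. The functions $\varphi$ then form a solution, whence $\psi=0$. This proves (a).

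For (b), take the real even solution found in item 1 and define $\psi_i$ by (\ref{values}). All the sums (\ref{edge}) vanish. Hence $\psi(y)=\sum_i\psi_i(y_i)$ satisfies $\Lambda\psi=0$. It is nonzero, because the $\psi_i$ vanish at the origin and are not all zero.
\end{proof}

It remains to obtain square nonsingular matrices and to exclude the additional freedom introduced by $\xi_0$ and $\xi_{n+1}$.

\begin{proof}[Proof of Theorem \ref{univ}]
1. Take $V$, $W$, and $\alpha_j$ from Lemma \ref{one}. Put $m=\dim W-\dim V$ and $\alpha=\alpha_1+\dots+\alpha_n$. We have $\dim\Ker\alpha_j=m$ and $\dim\Ker\alpha\ge m$. Choose a rational linear map $\rho:W\to\R^m$ such that
\begin{equation}\label{rho}
\rho(\Ker\alpha_1)=\dots=\rho(\Ker\alpha_n)=\rho(\Ker\alpha)=\R^m .
\end{equation}
These conditions hold outside a proper algebraic set of matrices, so $\rho$ exists and can be found by enumeration.

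Let $d_0=\dim V+2m$ and $d\ge d_0$. Put $Z=\R^m\oplus\R^m\oplus\R^{d-d_0}$, write its elements as $z=(z_1,z_2,z_3)$, and identify $V\oplus Z$ with $\R^d$. Define $\tilde\alpha_j:W\oplus Z\to\R^d$ by $\tilde\alpha_j(w,z)=(\alpha_jw,z)$, and put
$$
U_i=\{(w,z):\ \rho w+z_i=0\},\qquad i=1,2 .
$$
Both subspaces have dimension $d$. By (\ref{rho}), $\rho$ is injective on $\Ker\alpha_j$, so $\tilde\alpha_j$ maps each $U_i$ isomorphically onto $\R^d$. Choose rational isomorphisms $P_i:\R^d\to U_i$ and set
$$
a_j^\top=\tilde\alpha_jP_1,\qquad b_j^\top=\tilde\alpha_jP_2 .
$$
These matrices are nonsingular. Multiplying $P_1$ and $P_2$ by a suitable integer, we make their entries integers.

For a function $\Psi$ on $\R^d$ put $F(w,z)=\sum_j\Psi(\alpha_jw,z)$. Equation (\ref{basic}) for $\Psi$ is equivalent to
\begin{equation}\label{add}
F(x_1+x_2)=F(x_1)+F(x_2),\qquad x_1\in U_1,\ x_2\in U_2 .
\end{equation}
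If $\psi$ is as in Lemma \ref{one}(b), then $\Psi(y,z)=\psi(y)$ gives $F=0$. A nonzero real even function is Hermitian and is not linear. Together with Lemma \ref{red}, this proves statements 2 and 3.

2. Now let the system have only the zero solution, and let $\Psi$ be a continuous solution of (\ref{basic}). Every point $(w,z)$ is the sum of the three points
$$
(w,-\rho w,-\rho w,z_3)\in U_1\cap U_2,\qquad (0,\rho w+z_1,0,0)\in U_2,\qquad (0,0,\rho w+z_2,0)\in U_1 .
$$
By (\ref{add}), $F$ is additive, and hence linear, on $U_1\cap U_2$. Applying (\ref{add}) twice more, we get
\begin{equation}\label{F}
F(w,z)=l(w,z_3)+f_1(\rho w+z_1)+f_2(\rho w+z_2),
\end{equation}
where $l$ is linear and $f_1,f_2$ are continuous functions vanishing at the origin.

By its definition, $F$ is annihilated by the product of $n$ differences in $w$ with steps $k_j\in\Ker\alpha_j$, $j=1,\dots,n$. Apply these differences to (\ref{F}), followed by a difference in $z_1$ with step $h$. This gives
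$$
\Delta_h\Delta_{\rho k_1}\cdots\Delta_{\rho k_n}f_1=0 .
$$
By (\ref{rho}), all the steps here are arbitrary. So $f_1$ is a polynomial of degree at most $n$. The same holds for $f_2$, and hence for $F$.

3. Choose real numbers $c_0,\dots,c_n$ such that $\sum_kc_kq(k)=q'(0)$ for all polynomials $q$ in one variable of degree at most $n$. For fixed $z$ put $g_z(y)=\sum_kc_k\Psi(ky,z)$. By (\ref{F}),
$$
(\Lambda g_z)(w)=\sum_kc_kF(kw,z)=l(w,0)+\langle\nabla f_1(z_1)+\nabla f_2(z_2),\rho w\rangle .
$$
This is linear in $w$. By Lemma \ref{one}(a), $g_z$ is linear. Therefore $\Lambda g_z=g_z\circ\alpha$, and the expression above vanishes for $w\in\Ker\alpha$. Since $\rho(\Ker\alpha)=\R^m$, the vector $\nabla f_1(z_1)+\nabla f_2(z_2)$ does not depend on $z$. Thus $f_1$, $f_2$, and $F$ are linear.

In particular, $\Psi(0,z)=F(0,z)/n$ is linear in $z$. The functions $\psi_z(y)=\Psi(y,z)-\Psi(0,z)$ satisfy $\Lambda\psi_z=F(\cdot,0)$. By Lemma \ref{one}(a), $\psi_0$ is linear and $\psi_z=\psi_0$ for all $z$. Hence $\Psi$ is linear, which proves statement 1.
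\end{proof}

\section{Linear forms with integer matrix coefficients}

We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}: for every recursively enumerable set $K$ of nonnegative integers there is a polynomial $P$ with integer coefficients such that a nonnegative integer $c$ lies in $K$ if and only if $P(c,x_1,\dots,x_s)=0$ has a solution in nonnegative integers.

\begin{theorem}\label{main}
Let $n\ge3$, and let $K$ be a recursively enumerable set of nonnegative integers. For every sufficiently large $d$ there is an algorithm that assigns to each integer $c\ge0$ nonsingular integer $d\times d$ matrices $a_j$, $b_j$, $j=1,\dots,n$, with the following properties.
\begin{enumerate}
\item If $c\notin K$, the coefficients are determining.
\item If $c\in K$, the coefficients are not determining even in $\mathcal E$.
\end{enumerate}
Consequently, for each $n\ge3$ there is $d(n)$ with the following property. If $d\ge d(n)$ and $\mathcal P\supset\mathcal E$ is any class of distributions on $\R^d$ with nonvanishing characteristic functions, then no algorithm decides whether given nonsingular integer $d\times d$ matrices are determining in $\mathcal P$.
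\end{theorem}

\begin{proof}
We construct systems $\mathcal S_c$ of one and the same shape such that $\mathcal S_c$ has only the zero solution for $c\notin K$ and has a nonzero polynomial solution for $c\in K$. Statements 1 and 2 then follow from Theorem \ref{univ}. The last assertion follows by taking $K$ nonrecursive.

1. \emph{Differentiation.} Let $\varphi$ be an unknown on $\R^M$, and let $\mathbf e_p$ be the $p$th basis vector. Introduce unknowns $G_p$ on $\R^M\times\R$ and $H_p$ on $\R^M\times\R^2$, subject to the equations
\begin{align}
G_p(y,s+t)&=G_p(y,s)+G_p(y,t),\label{g1}\\
H_p(y,h,s+t)+H_p(y,h,s-t)&=2H_p(y,h,s)+2H_p(y,h,t),\label{g2}\\
2\varphi(y+h\mathbf e_p)-2\varphi(y)-2G_p(y,h)&=H_p(y,h,s+h)+H_p(y,h,s-h)-2H_p(y,h,s),\label{g3}
\end{align}
where $h,s,t\in\R$. All substitutions here are surjective, so these equations have the form (\ref{sys}).

Equations (\ref{g1}) and (\ref{g2}) are the Cauchy equation and the quadratic equation in the last argument. For continuous functions they say that $G_p(y,s)=s\,g(y)$ and $H_p(y,h,s)=s^2f(y,h)$, with $g$ and $f$ continuous. Equation (\ref{g3}) then becomes
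$$
\varphi(y+h\mathbf e_p)=\varphi(y)+h\,g(y)+h^2f(y,h).
$$
So in every solution the derivative $\partial_p\varphi$ exists and equals the continuous function $g$. If $\varphi=0$, then $g=0$ and, by continuity, $f=0$. If $\varphi$ is a polynomial, Taylor's formula provides polynomials $G_p$ and $H_p$ satisfying the three equations.

2. \emph{Rotations.} Let $p\ne q$, and let $c$ be an integer. Adjoin the unknowns and equations of item 1 for both $p$ and $q$, one more unknown $\tilde\varphi$ on $\R^M$, and the equation
$$
\tilde\varphi(y)=G_q(y,s+cy_p)-G_q(y,s)-G_p(y,s+cy_q)+G_p(y,s).
$$
Its substitutions are again surjective, and $c$ occurs only as a matrix entry. The equation says that
\begin{equation}\label{rot}
\tilde\varphi=c\,(y_p\partial_q-y_q\partial_p)\varphi .
\end{equation}
Thus the relation (\ref{rot}) can be imposed by equations whose shape does not depend on $c$. They force $\varphi$ to be continuously differentiable in $(y_p,y_q)$. All the new unknowns vanish if $\varphi=0$, and they can be taken to be polynomials if $\varphi$ is a polynomial.

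3. \emph{The system $\mathcal S_c$.} Apply the Davis--Putnam--Robinson--Matiyasevich theorem to the set $\{c^2:c\in K\}$, and write each nonnegative unknown as a sum of four squares. We obtain a polynomial $Q$ with integer coefficients such that, for integers $c\ge0$,
\begin{equation}\label{dio}
c\in K\quad\Longleftrightarrow\quad Q(c^2,k_1^2,\dots,k_r^2)=0\ \text{ for some }k_1,\dots,k_r\in\mathbb Z .
\end{equation}
Let $M=2r+2$, and identify $\R^M$ with $\mathbb C^{r+1}$, with coordinates $\zeta_0,\dots,\zeta_r$. If $\zeta_j=y_p+iy_q$, put $D_j=y_p\partial_q-y_q\partial_p$. This is differentiation along the rotations of $\zeta_j$. Consider the equations
\begin{equation}\label{pde}
D_0^2\varphi+\varphi=0,\qquad Q\big(-(cD_0)^2,-D_1^2,\dots,-D_r^2\big)\varphi=0 .
\end{equation}
Expand them into monomials and fix an order of the factors in each monomial. Introduce the successive derivatives of $\varphi$ as new unknowns by means of item 2, treating $cD_0$ as one factor. Equations (\ref{pde}) then become linear relations between unknowns, with integer coefficients independent of $c$. The resulting system is $\mathcal S_c$. Its shape does not depend on $c$.

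4. Let $c\in K$, and take $k_1,\dots,k_r\ge0$ as in (\ref{dio}). The polynomial $\varphi=\zeta_0\zeta_1^{k_1}\cdots\zeta_r^{k_r}$ satisfies $D_0\varphi=i\varphi$ and $D_j\varphi=ik_j\varphi$, $j\ge1$. So it solves (\ref{pde}), and by item 2 it extends to a nonzero polynomial solution of $\mathcal S_c$.

Let $c\notin K$, and take any solution of $\mathcal S_c$. Fix $\zeta\in\mathbb C^{r+1}$. Let $\varphi_k$, $k\in\mathbb Z^{r+1}$, be the Fourier coefficients of the continuous function
$$
(\vartheta_0,\dots,\vartheta_r)\mapsto\varphi(e^{i\vartheta_0}\zeta_0,\dots,e^{i\vartheta_r}\zeta_r).
$$
By item 2, each of the successive derivatives in (\ref{pde}) exists and is continuous. Integration by parts shows that each application of $D_j$ multiplies the $k$th coefficient by $ik_j$. Therefore
$$
(1-k_0^2)\varphi_k=0,\qquad Q(c^2k_0^2,k_1^2,\dots,k_r^2)\varphi_k=0 .
$$
By (\ref{dio}), the two scalar factors cannot both vanish. Hence all $\varphi_k$ are zero, and $\varphi(\zeta)=0$. Since $\zeta$ is arbitrary, $\varphi=0$. By item 2, all the other unknowns vanish in turn.
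\end{proof}

A usual way to establish identification is to compare cumulants. If the moments of order $k$ exist, the cumulants of $\xi_1$ of this order form a homogeneous polynomial $\psi$ of degree $k$. The left side of (\ref{basic}) then consists of the mixed cumulants of $L_1$ and $L_2$ of order $k$. Say that the \emph{rank condition of order $k$} holds if (\ref{basic}) has no nonzero homogeneous polynomial solution of degree $k$. For each $k\ge2$ this is a finite problem of linear algebra. However, there is no effective bound on the orders that have to be examined.

\begin{corollary}
Let $n\ge3$, and let $d$ be sufficiently large. There is no computable function $k_0$ of nonsingular integer $d\times d$ coefficients such that the rank conditions of orders $2,\dots,k_0$ imply the rank conditions of all orders $k\ge2$.
\end{corollary}

\begin{proof}
Take the coefficients constructed in the proof of Theorem \ref{main}, with $K$ nonrecursive. The homogeneous components of a polynomial solution of (\ref{basic}) are solutions. So, by statements 1 and 3 of Theorem \ref{univ}, some rank condition of order at least $2$ fails if and only if $c\in K$. A computable $k_0$ would make $K$ recursive.
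\end{proof}

\begin{corollary}
If {\rm ZFC} is consistent, then for $n=3$ and some $d$ there are nonsingular integer coefficients that are determining, although this cannot be proved in {\rm ZFC}.
\end{corollary}

\begin{proof}
Take the same family of coefficients. The set of $c$ for which ZFC proves that the coefficients are determining is recursively enumerable. If $c\in K$, then ZFC proves that $c\in K$, and hence that the coefficients are not determining. By consistency, our set lies in the complement of $K$. The inclusion is strict, because this complement is not recursively enumerable.
\end{proof}

\begin{remark}
Undecidability comes from coefficients in special position. If all the matrices $b_ia_i^{-1}-b_ja_j^{-1}$, $i\ne j$, are nonsingular, the finite difference method shows that the continuous solutions of (\ref{basic}) are polynomials of degree at most $n$. The rank conditions of orders $2,\dots,n$ then settle the question. Theorem \ref{two} covers all the remaining nonsingular coefficients for $n=2$. Theorem \ref{main} shows that in high dimension no effective list of cases can do so for $n\ge3$.
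\end{remark}

Our construction needs a large dimension. It also relies on differentiation, and its counterexamples have unbounded supports. We therefore leave two questions open.

\smallskip

\textit{What is the least $d$ for which the problem with three common components is undecidable?}

\smallskip

\textit{Is the problem undecidable for bounded random vectors, or for random vectors over the $p$-adic numbers or the discrete field of rational numbers?}

\end{document}
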